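\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A supermodular utility for complementary choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Danilov proved that every complementary (monotonic and consistent) choice
function $f$ on a finite set is generated by a supermodular set-function. We
check, directly from the two axioms and without auxiliary lemmas, that
$u(A)=2^{|f(A)|}$ is such a function. With height in place of cardinality, the
same argument proves his theorem for finite lattices and extends it to all
lattices of finite length. We also shorten the proof of his theorem on direct
images.
\end{abstract}

Complementary choice functions came into matching theory with the work of Rostek
and Yoder \cite{RY}, who observed that maximizing a supermodular utility leads
to such a choice. Danilov \cite{D} gave three universal constructions of these
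functions. The main subject of this note is the third one, which reverses the
observation of Rostek and Yoder: on a finite set, and more generally on a finite
lattice, every complementary choice function comes from a supermodular utility
\cite[Theorems 3 and 4]{D}.

Danilov's proof is short, but it goes through a description of the choice
function by its open sets, and his utility counts the open sets inside a menu.
Here we do without this description. The utility of a menu will depend only on
the number of items chosen from it:
$$
u(A)=2^{|f(A)|}.
$$
Removing rejected items does not change $u$, while removing a chosen item at
least halves it. The proof consists of little more than this remark.

The use of powers of two to obtain supermodularity is not new. Chambers and
Echenique \cite{CE} showed that a weakly increasing quasi-supermodular function
on a finite lattice is ordinally equivalent to a supermodular one. As we recall
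it, their proof replaces the values by successive powers of two, and the doubling
step below is borrowed from there. The dual question, about closure operators,
belongs to the theory of polymatroids. Gustafson \cite[Section 2]{G} takes a
strictly increasing submodular function on a finite lattice and pulls it back to
a polymatroid with prescribed closed sets; passing to complements then gives
another proof of Danilov's theorem for sets. We also recall exponentials of the
height being used to build such functions, in connection with Dilworth's
embedding of finite lattices into geometric ones. What this note adds is that
doubling can be applied to $|f(A)|$ at once, with no ordinal theory and no
lattice of open or closed sets.

The theorems are numbered as in \cite{D}. Section 2 deals briefly with the first
two constructions. The main proof is in Section 3 and its lattice form is in
Section 4; they use nothing but the definitions.

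\section{Definitions and examples}

A \emph{choice function} (CF) $f$ on a set $X$ assigns to each menu
$A\subseteq X$ a subset $f(A)\subseteq A$.\medskip

\textbf{Definition.} A CF $f$ is \emph{complementary} if it has two properties:

\emph{monotonicity}: $B\subseteq A$ implies $f(B)\subseteq f(A)$;

\emph{consistency}: $f(A)\subseteq B\subseteq A$ implies $f(B)=f(A)$.

\noindent A consistent CF which commutes with arbitrary intersections is
\emph{completely complementary}.\medskip

\textbf{Example 1.} Let $\mathcal F$ be a family of menus closed under taking
supersets. Put $f(A)=A$ for $A\in\mathcal F$, and $f(A)=\emptyset$ for all other
$A$. This CF is monotonic. If $f(A)\subseteq B\subseteq A$, then either $B=A$ or
neither set belongs to $\mathcal F$. So it is consistent too.\medskip

\textbf{Example 2.} Let a set $Y$ be partitioned into blocks, and let $g(B)$ be
the union of the blocks contained in $B$. If $g(B)\subseteq C\subseteq B$, then
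$B$ and $C$ contain the same blocks. A block lies in $\cap_i B_i$ exactly when it
lies in every $B_i$. Hence $g$ is completely complementary.

\section{Open sets and direct images}

In this section $X$ may be infinite. A set $K$ is \emph{open} for $f$ if
$f(K)=K$. We reproduce the first theorem of \cite{D}, with essentially the same
proof, for the sake of the second.\medskip

\textbf{Theorem 1} (Danilov). \emph{If $f$ is complementary, then $f(A)$ is the
union of the open sets contained in $A$.}\medskip

Proof. By consistency, $f(A)$ is one of these sets. By monotonicity, it contains
all the others. $\Box$\medskip

The \emph{direct image} \cite{DK} of a CF $g$ on $Y$ under a mapping
$\varphi:Y\to X$ is the CF $A\mapsto\varphi(g(\varphi^{-1}(A)))$ on $X$.\medskip

\textbf{Theorem 2.} \emph{Every complementary CF $f$ is a direct image of a
completely complementary CF $g$. Moreover, $g$ can be taken as in
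Example 2.}\medskip

Proof. Let $Y$ be the disjoint union of the nonempty open sets, one block for
each, and let $\varphi:Y\to X$ act on every block as the inclusion. The block $K$
lies in $\varphi^{-1}(A)$ exactly when $K\subseteq A$. So
$\varphi(g(\varphi^{-1}(A)))$ is the union of the open subsets of $A$, which is
$f(A)$. $\Box$\medskip

The set $Y$ and the mapping $\varphi$ are Danilov's. He also orders the blocks by
inclusion, and then verifies two inclusions separately. We see that this order
can be omitted.

\section{A supermodular utility}

Now let $X$ be finite.\medskip

\textbf{Definition.} A function $u:2^X\to\mathbb R$ is \emph{supermodular} if
$$
u(A)+u(B)\le u(A\cap B)+u(A\cup B)\qquad\textrm{for all }A,B\subseteq X.
$$
It \emph{generates} a CF $f$ if, for every $A$, the set $f(A)$ is the least (by
inclusion) maximizer of $u$ among the subsets of $A$.\medskip

\textbf{Theorem 3.} \emph{Let $f$ be a complementary CF on a finite set. Then the
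function $u(A)=2^{|f(A)|}$ is monotone and supermodular, and it generates
$f$.}\medskip

Proof. If $B\subseteq A$, then $f(B)\subseteq f(A)$, and by consistency these two
sets coincide exactly when $f(A)\subseteq B$. Thus, for $B\subseteq A$,
\begin{equation}\label{key}
u(B)\le u(A),\ \textrm{ with equality if and only if }\ f(A)\subseteq B.
\end{equation}
So $u$ is monotone and generates $f$.

Now take any $A$ and $B$, say with $u(A)\le u(B)$. If $B$ contains $f(A)$, then
(\ref{key}) gives $u(A)=u(A\cap B)$ and $u(B)\le u(A\cup B)$, and we add these.
Otherwise $B$ does not contain the larger set $f(A\cup B)$ either, and
(\ref{key}) gives $u(B)<u(A\cup B)$. Both numbers are powers of two, so
$$
u(A)+u(B)\le 2u(B)\le u(A\cup B)\le u(A\cap B)+u(A\cup B).\qquad\Box
$$

To have the usual normalization $u(\emptyset)=0$, subtract $1$.

Let us compare this with the proof in \cite{D}. That proof uses three
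preliminary statements: $f$ is idempotent (Lemma 1 there); $f(A)$ is the largest
open subset of $A$ (Theorem 1); and the indicator $e_K$ of the menus containing
$K$ is supermodular (Lemma 4, proved in three cases). It then forms the sum
$c=\sum_K e_K$ over all open $K$ and finds its maximizers. The first paragraph
of our proof corresponds to this last step. The second paragraph replaces all the
rest.

The remainder of the section comments on the function $u$ and is not needed for
the proof.\medskip

\textbf{Remark 1.} The function itself is simpler in a precise sense. One value of
$u$ requires one value of $f$, whereas one value of $c$ may require exponentially
many. Indeed, let $|X|=2k\ge2$, and in Example 1 let $\mathcal F$ consist of the
sets with at least $k$ elements. Deleting a $k$-element set from $\mathcal F$
gives another complementary CF. It differs from the first at this menu only, and
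its $c(X)$ is smaller by one. So a deterministic procedure which finds $c(X)$ by
asking for values of $f$ must, in this example, ask about all $\binom{2k}{k}$
such menus.\medskip

\textbf{Remark 2.} In general $u$ is not a weighted version of $c$. Let $|X|=3$,
and let $\mathcal F$ consist of the sets with at least two elements. On sets of
size $0,1,2,3$ the function $u-1$ takes the values $0,0,3,7$. A nonnegative
combination of the $e_K$ with the first three values gives weight $3$ to each
pair, and so is at least $9$ on $X$.\medskip

\textbf{Remark 3.} Danilov makes the maximizer unique by subtracting
$\varepsilon|A|$ for a small $\varepsilon>0$. For our function $\varepsilon=1/2$
always works. The function $v(A)=u(A)-|A|/2$ is supermodular, since cardinality
is modular. For $B\subseteq A$ put $k=|f(B)|$ and $m=|f(A)|$, so that $k\le m$.
The sequence $2^k-k/2$ is strictly increasing, hence
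$$
v(B)\le 2^k-k/2\le 2^m-m/2=v(f(A)).
$$
Equality forces $|B|=k=m$, that is, $B=f(B)=f(A)$.\medskip

One may ask whether an integer utility has to be exponentially large. For some
CFs it does.\medskip

\textbf{Example 3.} Let $X$ consist of $m\ge1$ disjoint pairs, and in Example 1
let $\mathcal F$ consist of the sets which meet every pair. Let $w$ be any
integer-valued supermodular function generating $f$, with $w(\emptyset)=0$. Then
$w\le0$ outside $\mathcal F$, and $w\ge1$ on $\mathcal F$. If $A\in\mathcal F$
contains a whole pair $\{a,b\}$, then $A-\{a\}$ and $A-\{b\}$ belong to
$\mathcal F$ but their intersection does not. Therefore
$$
w(A)\ge w(A-\{a\})+w(A-\{b\}).
$$
By induction, $w(A)\ge2^k$ whenever $A\in\mathcal F$ contains $k$ whole pairs. In
particular, $w(X)\ge2^{|X|/2}$.

\section{The case of lattices}

A CF on a lattice $L$ is a mapping $f:L\to L$ with $f(x)\le x$ for all $x$.
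Complementarity, supermodularity and generation are defined as above, with
$\le,\wedge,\vee$ in place of $\subseteq,\cap,\cup$.

Suppose that $L$ has \emph{finite length}, that is, the lengths of its chains are
bounded. Every finite lattice has this property. The \emph{height} $h(x)$ is the
largest $k$ for which there is a chain $x_0<x_1<\dots<x_k=x$. Clearly $y<x$
implies $h(y)<h(x)$. This is the only property of cardinality, besides being a
nonnegative integer, that we used in Theorem 3.\medskip

\textbf{Theorem 4.} \emph{Let $f$ be a complementary CF on a lattice of finite
length. Then the function $u(x)=2^{h(f(x))}$ is integer-valued, monotone and
supermodular, and it generates $f$.}\medskip

Proof. Let $y\le x$. Then $f(y)\le f(x)$, with equality exactly when $f(x)\le y$.
As $h$ is strictly increasing, $u(y)\le u(x)$, with equality exactly when
$f(x)\le y$. So $u$ is monotone and generates $f$.

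Take any $x$ and $y$, say with $u(x)\le u(y)$. If $f(x)\le y$, then
$u(x)=u(x\wedge y)$ and $u(y)\le u(x\vee y)$. Otherwise $f(x\vee y)\not\le y$, so
$u(y)<u(x\vee y)$, and hence $u(x)+u(y)\le2u(y)\le u(x\vee y)$. In both cases
$u(x)+u(y)\le u(x\wedge y)+u(x\vee y)$. $\Box$\medskip

For finite $L$ this gives Theorem 4 of \cite{D} in full. There the utility of $x$
is the number of fixed points of $f$ below $x$. On an infinite lattice such a
count can fail, even if weights are allowed.\medskip

\textbf{Example 4.} Let $L$ be the lattice of linear subspaces of $\mathbb R^2$,
and let $f$ be the identity. Theorem 4 gives $u(x)=2^{\dim x}$. Suppose that a
function $x\mapsto\sum_{z\le x}p(z)$ with $p\ge0$ generated $f$. Then each of the
uncountably many lines would have positive weight, and the value at
$\mathbb R^2$ would be infinite.

\end{document}
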